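# Sharp Convergence Times for Bi-Virus Epidemics with Dissipative Non-Linear Rates on Networks – A Monotone Envelope Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doshi, Mallick and Eun state that two competing SIS viruses with non-linear rates converge to a virus-free state, a single-virus state or a set of coexistence equilibria, according to the signs of two eigenvalues. Their statement gives no convergence time, and under their assumptions alone it is false. We take recovery to be local and add a dissipativity condition with a constant $c>0$. The condition excludes the case where both viruses have linear rates. It holds on every pair of connected undirected graphs for their infection law $\ln(1+\alpha x)$ with $\alpha\le2$ and either of their recovery laws.

Under this condition the two signs determine one equilibrium, which attracts every state containing both viruses. The mean-cubic error is at most $\varepsilon$ after time $C\,(d+\ln\frac1{c\eta\varepsilon})/(c\varepsilon)$. Here $d$ is a weighted diameter, $\eta$ is the size of the initial seeds, and $C$ depends only on the ratio of the largest total rate at a node to the smallest recovery rate. The bound holds uniformly across the epidemic thresholds. For small $c$ and $\varepsilon\le c$ it is optimal in $d,\eta,c,\varepsilon$ simultaneously. When both viruses start at every node, we also prove a bound that involves neither the diameter nor the number of nodes.

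## I. Introduction and overview

The networked SIS model has a complete threshold theory [2]. Its bi-virus version describes two diseases, products or opinions that compete for the same nodes while spreading over different graphs [3], [4]. Doshi, Mallick and Eun [1] allow non-linear infection and recovery rates. Their main result [1, Thms. V.2–V.4] is a trichotomy: both viruses die out, one wins, or trajectories approach a set of coexistence equilibria. We ask how long the competition takes to be decided.

***Limitations of existing works.*** The trichotomy in [1] leaves the number of coexistence equilibria open and gives no rate. It also needs a further hypothesis. With heterogeneous rates both single-virus equilibria can be stable [5], and a stable one can occur together with a stable coexistence equilibrium [6]. Section VI gives an exact counterexample within the assumptions of [1].

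Related work proves almost-everywhere convergence for generic linear rates [5], counts equilibria [6], bounds their size [7], and studies non-linear recovery produced by feedback [8]. Convergence speeds have been estimated for two viruses in one well-mixed population [9] and for one virus on a network [10], where a graph-independent decay bound is conjectured. We know of no published global convergence-time bound for the networked bi-virus system.

Linearization does not supply a uniform bound, because the spectral gap vanishes at every threshold. Competition adds a second difficulty: a virus that eventually survives may first be pushed to a very low level, from which it recovers slowly.

***Our contributions.*** For local recovery rates, and under the dissipativity condition (A6) of Section III, we prove the following.

1. The trichotomy holds with a unique coexistence equilibrium (Theorem V.1).
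2. One explicit bound on the convergence time covers all three outcomes and all initial states containing both viruses (Theorem V.2).
3. This bound is optimal up to a constant factor when the dissipativity constant is small and the tolerance does not exceed it (Theorem V.3).
4. If both viruses start at every node, a second bound holds that is independent of the size and diameter of the network (Theorem V.4).

The constants depend on a bound $\Delta$ for the total rates at a node.

Condition (A6) is modelled on the cubic inequality with which He and Ni [11] classified Lotka–Volterra competition with diffusion; see also [12], [13]. The mechanism behind uniqueness is theirs. Our main contribution is the quantitative theory in items 2–4.

***Structure of the paper.*** Sections II and III present the model and the condition. Section IV states an energy inequality, Section V the main results, and Section VI the counterexample and a comparison with earlier work. Section VII concludes. Technical proofs are in the appendices.

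## II. Preliminaries

### A. Basic notation

Products, quotients, powers, maxima and inequalities of vectors are taken entrywise. We write $\mathbf x\gg\mathbf 0$ if all entries are positive, $u^+=\max\{u,0\}$, and $\mathbf e_j$ for the $j$th unit vector.

The largest real part of an eigenvalue of $\mathbf A$ is $\lambda(\mathbf A)$. If $\mathbf A$ is irreducible with non-negative off-diagonal entries, $\lambda(\mathbf A)$ is an eigenvalue with positive left and right eigenvectors, the Perron vectors.

For a probability vector $\boldsymbol\pi\gg\mathbf 0$, specified in (A6), put
$$\langle\mathbf u,\mathbf v\rangle=\sum_i\pi_iu_iv_i,\qquad \|\mathbf v\|=\Big(\sum_i\pi_i|v_i|^3\Big)^{1/3}.$$
This norm dominates the mean absolute value, and $\langle\mathbf v,\mathbf v\rangle\le\|\mathbf v\|^2$.

### B. The bi-virus model

On $N\ge2$ nodes, the infection levels obey
$$\dot x_i=\sigma_ig_i(\mathbf x)-r_i(x_i),\qquad \dot y_i=\sigma_ih_i(\mathbf y)-s_i(y_i),\qquad \sigma_i=1-x_i-y_i. \tag{1}$$
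The state space $D=\{\mathbf x,\mathbf y\ge\mathbf 0,\ \mathbf x+\mathbf y\le\mathbf 1\}$ is positively invariant. Let $(F,Q)=([f_i],[q_i])$ stand for either $(G,R)=([g_i],[r_i])$ or $(H,S)=([h_i],[s_i])$. Both pairs are $C^2$ on $[0,1]^N$ and satisfy:

- **(A1)** $F(\mathbf 0)=Q(\mathbf 0)=\mathbf 0$.
- **(A2)** The Jacobian $\mathbf J_F(\mathbf x)$ is positive on the edges of a connected graph, one for each virus, and zero elsewhere.
- **(A3)** $q_i$ depends only on $x_i$, and $q_i'>0$.
- **(A4)** All second partial derivatives of $f_i$ are non-positive.
- **(A5)** $q_i''\ge0$.

These are the assumptions of [1] restricted to local recovery, which all examples in [1] have.

We use the single-virus dichotomy [1, Thm. IV.4]. If $\lambda(\mathbf J_G(\mathbf 0)-\mathbf J_R(\mathbf 0))>0$, Virus 1 alone has exactly one non-zero equilibrium, and it satisfies $\mathbf x^*\gg\mathbf 0$. Otherwise it has none, and we set $\mathbf x^*=\mathbf 0$. Define $\mathbf y^*$ in the same way. The invasion eigenvalues are
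$$\lambda_1=\lambda\big(\operatorname{diag}(\mathbf 1-\mathbf y^*)\mathbf J_G(\mathbf 0)-\mathbf J_R(\mathbf 0)\big),\qquad \lambda_2=\lambda\big(\operatorname{diag}(\mathbf 1-\mathbf x^*)\mathbf J_H(\mathbf 0)-\mathbf J_S(\mathbf 0)\big).$$

### C. Rate bound and diameter

Choose the time unit so that all $r_i',s_i'\ge1$. Let $\Delta$ bound these derivatives and the row sums of $\mathbf J_G(\mathbf 0)$ and $\mathbf J_H(\mathbf 0)$. Since $f_i$ is non-decreasing and concave along non-negative directions,
$$u\le q_i(u)\le\Delta u,\qquad f_i(\mathbf e_j)x_j\le f_i(\mathbf x)\le[\mathbf J_F(\mathbf 0)\mathbf x]_i\le\Delta\max_kx_k. \tag{2}$$
Throughout, $C$ denotes a constant that depends **only on $\Delta$** and may change from line to line.

Give the edge from $j$ to $i$ the length $1+(-\ln f_i(\mathbf e_j))^+$. The *weighted diameter* $d\ge1$ is the largest shortest-path distance in either graph. For fixed homogeneous rates on unweighted graphs, $\Delta$ is controlled by the maximum degree, and $d$ is comparable to the larger of the two ordinary diameters.

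## III. Dissipative non-linear infection and recovery rates

**Definition III.1.** Let $K=F/Q$. The pair $(F,Q)$ is *$c$-dissipative* if
$$\langle\mathbf v^2,\mathbf J_K(\mathbf x)\mathbf v\rangle\le-c\,\langle\mathbf v^3,\min\{K(\mathbf x),1\}\rangle\quad\text{for all }\mathbf x\in(0,1]^N,\ \mathbf v\ge\mathbf 0. \tag{3}$$

Our additional assumption is:

- **(A6)** For a common $\boldsymbol\pi$, the pair $(G,R)$ is $c_1$-dissipative and $(H,S)$ is $c_2$-dissipative, where $c_1,c_2\in[0,1]$ and $c:=\max\{c_1,c_2\}>0$.

On undirected graphs, (3) follows from a one-variable inequality that does not involve the graph. Put $\Psi(k)=(k+2k^{-1/2})/3$.

**Proposition III.2.** *Let $f_i(\mathbf x)=\sum_ja_{ij}\varphi_j(x_j)$, where $\pi_ia_{ij}=\pi_ja_{ji}\ge0$, $\varphi_j(0)=0$ and $\varphi_j'>0$. Set*
$$k_i=\frac{q_i\,(\varphi_i')^2}{\varphi_i},\qquad \mu_i=\frac{q_i'\varphi_i}{q_i\varphi_i'}.$$
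*Then $(F,Q)$ is $c$-dissipative provided that, for some constant $\kappa>0$,*
$$\Psi(\kappa k_i)\le\mu_i-c\,\varphi_i/\varphi_i'\quad\text{on }(0,1]\text{ for every }i. \tag{4}$$

**Corollary III.3.** *Let the weights be as above, for example symmetric weights with uniform $\boldsymbol\pi$, and let all nodes use the same laws $\varphi,q$. For $\delta>0$, $0<\alpha\le2$ and $0<\gamma\le1$, the following pairs are dissipative.*

| | $\varphi(u)$ | $q(u)$ | constant |
|---|---|---|---|
| (a) | $u$ | $\delta u$ | $0$ |
| (b) | $\ln(1+\alpha u)$ | $\delta u$ | $\alpha/200$ |
| (c) | $u$ | $\delta(u+\gamma u^2)$ | $\gamma/4$ |
| (d) | $\ln(1+\alpha u)$ | $\delta(u+\gamma u^2)$ | $\gamma/4$ |

*Moreover, take any laws satisfying (A1)–(A5) with $\varphi''(0)<0$ or $q''(0)>0$. Then $\varphi(\alpha u),q(\alpha u)$ are dissipative with a positive, graph-independent constant for all sufficiently small $\alpha>0$.*

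Thus (A6) covers both non-linear models simulated in [1] (Cases 2 and 3) when $\alpha_1,\alpha_2\le2$. The graphs may be any connected undirected graphs, and the infection rates may be multiplied by any positive constants. One of the two viruses may be linear.

## IV. Monotone envelopes and an energy inequality

### A. Uninvadable equilibria

Put $\sigma_0=1/(4\Delta)$ and $M=8\Delta^2$. By (2), $\dot\sigma_i\ge1-3\Delta\sigma_i$. Hence $\sigma_i\ge\sigma_0$ on every trajectory for $t\ge1$, and at every equilibrium.

Call an equilibrium $(\bar{\mathbf x},\bar{\mathbf y})$ *uninvadable* if each virus is either present at every node, or absent with
$$\lambda\big(\operatorname{diag}(\bar{\boldsymbol\sigma})\mathbf J_F(\mathbf 0)-\mathbf J_Q(\mathbf 0)\big)\le0$$
for its pair $(F,Q)$.

**Proposition IV.1.** *Under (A1)–(A5), an uninvadable equilibrium exists.*

### B. The envelopes

Fix an uninvadable equilibrium. Consider a trajectory with $\mathbf x(0),\mathbf y(0)\gg\mathbf 0$ and $\sigma_i(t)\ge\sigma_0$ for all $t\ge0$. Choose $\mathbf 0\ll\mathbf v(0)\le\min\{\mathbf y(0),\sigma_0/2\}$, and define
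$$X_i(t)=\max\Big\{\bar x_i,\ \sup_{\tau\ge t}x_i(\tau)\Big\},\qquad \dot v_i=(1-X_i-v_i)h_i(\mathbf v)-s_i(v_i),\qquad Y_i(t)=\inf_{\tau\ge t}v_i(\tau).$$
So $\mathbf X$ is a non-increasing upper envelope of Virus 1. The vector $\mathbf v$ is a copy of Virus 2 that competes against this envelope, and $\mathbf Y$ is its non-decreasing lower envelope. Write
$$\mathbf p=\mathbf X-\bar{\mathbf x},\qquad \mathbf m=(\bar{\mathbf y}-\mathbf v)^+,\qquad \mathbf w=\mathbf v-\mathbf Y,\qquad \rho=\|\max\{\mathbf p,\bar{\mathbf y}-\mathbf Y\}\|,$$
$$\bar{\boldsymbol\theta}=\frac1{\mathbf 1-\bar{\mathbf x}-\bar{\mathbf y}},\qquad \boldsymbol\theta=\frac1{\mathbf 1-\mathbf X-\mathbf v},\qquad \boldsymbol\theta^-=\frac1{\mathbf 1-\mathbf X-\mathbf Y}.$$
The function $\rho(t)$ is non-increasing and bounds $\|\mathbf p\|$ and $\|\mathbf m\|$.

With the weight $\psi_i(u)=\big[s_i(u)\max\{1-X_i-u,1/M\}\big]^{-1}$, define
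$$P=M\langle\mathbf p,\mathbf p\rangle,\qquad V=\sum_i\pi_i\!\int_{v_i}^1\!\big((\bar y_i-u)^+\big)^2\psi_i\,du,\qquad W=\sum_i\pi_i\!\int_0^{v_i}\!\big((u-Y_i)^+\big)^2\psi_i\,du.$$
Since $\psi_i(u)\le M/u$,
$$P\le M\|\mathbf p\|^2,\qquad V\le M\langle\mathbf m^2,\ln(1/\mathbf v)\rangle,\qquad W\le M\|\mathbf v\|^2. \tag{5}$$
The energy is $\mathcal E=P+V+(\Gamma+1)W$, where $\Gamma=(16M^2/c)^2$.

**Proposition IV.2.** *Assume (A1)–(A6). Then $\mathbf 0\ll\mathbf v\le\mathbf y$, and the entries of $\bar{\boldsymbol\theta},\boldsymbol\theta,\boldsymbol\theta^-$ lie in $[1,M]$. For almost every $t$,*
$$\dot P\le-\langle\mathbf p^2,\boldsymbol\theta^--\bar{\boldsymbol\theta}\rangle-\tfrac{c_1}2\|\mathbf p\|^3, \tag{6}$$
$$\dot V\le\langle\mathbf m^2,\boldsymbol\theta-\bar{\boldsymbol\theta}\rangle-\tfrac{c_2}2\|\mathbf m\|^3, \tag{7}$$
$$\dot W\le-\langle\mathbf w^2,\boldsymbol\theta-\boldsymbol\theta^-\rangle\le0, \tag{8}$$
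$$\dot{\mathcal E}\le-\tfrac c{64}\rho^3. \tag{9}$$

In particular, $\rho$ bounds both $\|(\mathbf x-\bar{\mathbf x})^+\|$ and $\|(\bar{\mathbf y}-\mathbf y)^+\|$. Exchanging the viruses bounds the opposite deviations.

## V. Main results for the dissipative bi-virus model

### A. The limit

**Theorem V.1 (Trichotomy with a unique limit).** *Assume (A1)–(A6). There is exactly one uninvadable equilibrium $(\bar{\mathbf x},\bar{\mathbf y})$. Every trajectory with $\mathbf x(0)\ne\mathbf 0$ and $\mathbf y(0)\ne\mathbf 0$ converges to it. It equals*

1. *$(\mathbf 0,\mathbf 0)$ if $\lambda_1,\lambda_2\le0$;*
2. *$(\mathbf x^*,\mathbf 0)$ with $\mathbf x^*\gg\mathbf 0$ if $\lambda_2\le0<\lambda_1$, and $(\mathbf 0,\mathbf y^*)$ with $\mathbf y^*\gg\mathbf 0$ if $\lambda_1\le0<\lambda_2$;*
3. *the only coexistence equilibrium of (1) if $\lambda_1,\lambda_2>0$.*

### B. The time to reach it

Define the error, the convergence time and the seed size by
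$$\operatorname{err}(t)=\|\mathbf x(t)-\bar{\mathbf x}\|+\|\mathbf y(t)-\bar{\mathbf y}\|,\qquad T(\varepsilon)=\inf\{t\ge0:\operatorname{err}\le\varepsilon\text{ on }[t,\infty)\},$$
$$\eta=\min\{\max_ix_i(0),\ \max_iy_i(0)\}.$$

**Theorem V.2 (Convergence time).** *Assume (A1)–(A6). For every initial state with $\eta>0$ and every $\varepsilon\in(0,1]$,*
$$T(\varepsilon)\le\frac C{c\,\varepsilon}\Big(d+\ln\frac1{c\,\eta\,\varepsilon}\Big). \tag{10}$$

Each virus may start from a single node. The bound involves neither $\lambda_1$ nor $\lambda_2$, so it remains valid on and near the boundaries between the three cases.

*Sketch of the proof.* If $\mathcal E$ were comparable to $\rho^2$, inequality (9) would give decay of order $1/t$. The obstacle is the logarithm in (5), which is large when Virus 2 is strongly suppressed. If $\mathbf v$ exceeds $\varepsilon$ somewhere, spreading along paths bounds this logarithm at every node. Otherwise $\|\bar{\mathbf y}\|$ is at most of order $\rho+\varepsilon$, and we bound $V$ by the total suppression that Virus 1 can have caused. Appendix C gives the full proof.

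**Theorem V.3 (Optimality).** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le c\le c_0$, $0<\eta\le\frac12$ and $d\ge4$. Then some system on a weighted undirected four-cycle satisfies (A1)–(A6) with constant $c$, with $\Delta=3$ and with weighted diameter at most $d$, and has an initial state of seed size at least $\eta$ for which*
$$T(\varepsilon)\ge\frac1{4000\,c\,\varepsilon}\Big(d+\ln\frac1{\eta\,\varepsilon}\Big).$$

For $\varepsilon\le c$ we have $\ln(1/c)\le\ln(1/\varepsilon)$. The lower bound therefore matches (10) up to a constant, including the logarithm.

The diameter can be removed when both viruses start everywhere.

**Theorem V.4 (A size-free bound).** *Assume (A1)–(A6), let $\mathbf x(0),\mathbf y(0)\gg\mathbf 0$, and put $L=\sum_i\pi_i\ln\frac1{c\,x_i(0)y_i(0)}$. Then, for $\varepsilon\in(0,1]$,*
$$\int_0^\infty\operatorname{err}(t)^3\,dt\le\frac{CL}c,\qquad T(\varepsilon)\le\frac{CL}{c\,\varepsilon^3}.$$

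For example, fix rate laws from rows (b)–(d), a degree bound, and a positive lower bound on the initial levels. Then one finite time gives accuracy $\varepsilon$ on all pairs of connected undirected graphs with that degree bound, however large they are.

## VI. Discussion and comparison to the literature

Assumption (A6) cannot simply be dropped.

**Proposition VI.1.** *There are rates on $K_{3,3}$ satisfying (A1)–(A5) for which $\lambda_2<0<\lambda_1$ and a coexistence equilibrium exists. Hence [1, Thm. V.3], which asserts that $(\mathbf x^*,\mathbf 0)$ then attracts every state with $\mathbf x\neq\mathbf 0$, fails as stated.*

*Proof.* Label the nodes $(k,\pm)$ with $k=1,2,3$. Take $\mathbf a=(3,1,2)$, $\mathbf b=(1,3,2)$, $\boldsymbol\alpha=(2,2,1)$, $\boldsymbol\beta=(1,1,3)$, the recovery law $q(u)=u$, and
$$g_{(k,\pm)}=a_k\sum_l\frac{\alpha_l}{a_l}x_{(l,\mp)},\qquad h_{(k,\pm)}=b_k\sum_l\frac{\beta_l}{b_l}y_{(l,\mp)}.$$
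The state $x_{(k,\pm)}=a_k/5$, $y_{(k,\pm)}=b_k/5$ is an equilibrium.

Let $\phi(u)=\sum_k\alpha_k/(1+a_ku)$ and $\chi(u)=\sum_k\beta_k/(1+a_ku)$. Both decrease from $5$ to $0$, and neither changes when $\mathbf a$ is replaced by $\mathbf b$. For $u>0$,
$$\phi(u)-\chi(u)=\frac1{1+3u}+\frac1{1+u}-\frac2{1+2u}>0.$$
Define $u_1,u_2$ by $\phi(u_1)=\chi(u_2)=1$. Then $1-x^*_{(k,\pm)}=1/(1+a_ku_1)$ and $1-y^*_{(k,\pm)}=1/(1+b_ku_2)$. The positive eigenvectors with entries $a_k/(1+b_ku_2)$ and $b_k/(1+a_ku_1)$ give $\lambda_1=\phi(u_2)-1>0$ and $\lambda_2=\chi(u_1)-1<0$. ∎

The requirement $c>0$ is also needed. Two identical linear viruses above threshold on one undirected graph are both $0$-dissipative, and they have a segment of equilibria [4].

***Comparison to existing literature.*** Under (A1)–(A6), Theorems V.1 and V.2 replace convergence to a set [1] by convergence to a single point within an explicit time. The result of [5] allows general linear rates, but it concerns generic parameters and almost all initial states, and it has no time bound. The classifications in [11]–[13] concern Lotka–Volterra systems and are qualitative.

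Two further ideas have precedents. Evaluating an equation near the extreme values of a trajectory is the fluctuation method [14], which we use at each finite time instead of in the limit. Equilibrium-weighted Lyapunov functionals for heterogeneous competition appear in [15]. Such a functional does not apply directly to (1), where $\sigma_i$ multiplies the coupling between nodes. The monotonicity of $\mathbf X$ lets us bound this factor by a constant, and $W$ absorbs the resulting mismatch between $\mathbf v$ and $\mathbf Y$.

## VII. Concluding remarks

For dissipative rates with local recovery, the bi-virus trichotomy has a unique limit. For small $c$ and $\varepsilon\le c$, its worst-case convergence time has order $(d+\ln\frac1{\eta\varepsilon})/(c\varepsilon)$, up to a factor depending on $\Delta$. We do not claim that (A6) is necessary or that the range $\alpha\le2$ is the largest possible. The best dependence on $\Delta$ and the best exponent of $\varepsilon$ in Theorem V.4 remain open.

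## Appendix A. Proofs of the results in Section III

**Proof of Proposition III.2.** Evaluate each function with index $i$ at $x_i$, and write $v_i=z_i\varphi_i/\varphi_i'$. The numbers $n_{ij}=\pi_ia_{ij}\varphi_i\varphi_j$ are symmetric. Differentiating $K$ gives
$$\langle\mathbf v^2,\mathbf J_K\mathbf v\rangle+c\langle\mathbf v^3,K\rangle=\sum_{i,j}\frac{n_{ij}}{k_i}\Big[z_i^2z_j-\Big(\mu_i-c\frac{\varphi_i}{\varphi_i'}\Big)z_i^3\Big].$$
By the arithmetic–geometric mean inequality,
$$k_i^{-1}z_i^2z_j\le\tfrac13\kappa z_j^3+\tfrac23\kappa^{-1/2}k_i^{-3/2}z_i^3.$$
Symmetry of $n_{ij}$ lets us replace $z_j^3$ by $z_i^3$ in the sum. The sum is therefore at most
$$\sum_{i,j}\frac{n_{ij}z_i^3}{k_i}\Big[\Psi(\kappa k_i)-\mu_i+c\frac{\varphi_i}{\varphi_i'}\Big]\le0.$$
This implies (3), because $K\ge\min\{K,1\}$. ∎

**Proof of Corollary III.3.** Choose $\kappa$ so that $\kappa k(0+)=1$. The function $\Psi$ is convex with minimum $\Psi(1)=1$, and $\Psi(1+t)\le1+t^2/4$ for $t\ge0$.

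(a) Here $\kappa k=\mu=1$.

(b) Put $z=\alpha u$ and $\ell=z/\ln(1+z)$. Then $\mu=(1+z)/\ell$, $\kappa k=\ell/(1+z)^2$ and $\varphi/\varphi'=u\mu$. Condition (4) with $c=\alpha/200$ becomes
$$\frac{\ell^2}{(1+z)^3}+2\sqrt\ell\le3-\frac{3z}{200}.$$
For $z\le1$, the bound $\ell\le1+z/2$ shows that the left side is at most $\frac1{1+2z}+2+\frac z2\le3-\frac z6$. For $1\le z\le2$, note that $\ell$ increases and $\ell/(1+z)$ decreases. The left side is then at most $1/(8\ln^22)+2\sqrt{2/\ln3}<2.96$, while the right side is at least $2.97$.

(c) Here $\kappa k=1+\gamma u$, $\mu=1+\gamma u/(1+\gamma u)$ and $\varphi/\varphi'=u$. So $\Psi(\kappa k)\le1+\gamma u/4\le\mu-\gamma u/4$.

(d) Let $k_b,\mu_b$ and $k_c,\mu_c$ be the values of $\kappa k,\mu$ in (b) and (c). Condition (4) reads
$$\Psi(k_bk_c)\le\mu_b\,(\mu_c-\gamma u/4).$$
Since $k_b\le1\le k_c$, the product $k_bk_c$ lies between $k_b$ and $k_c$. By convexity,
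$$\Psi(k_bk_c)\le\max\{\Psi(k_b),\Psi(k_c)\}\le\Psi(k_b)\Psi(k_c).$$
Now apply (b) and (c).

For the last assertion, let $z=\alpha u$ and $\nu=\frac12(q''/q'-\varphi''/\varphi')(0)>0$. For the rescaled laws, $\kappa k=1+O(z)$, so $\Psi(\kappa k)=1+O(z^2)$. With $c=\nu\alpha/2$, the right side of (4) is $1+\nu z/2+o(z)$. Hence (4) holds for small $\alpha$. ∎

## Appendix B. Proofs of the results in Section IV

We use Kamke's comparison principle [16, Ch. 3]. Suppose a vector field is continuous in time, Lipschitz in the state, and has each component non-decreasing in the other coordinates. Then a subsolution that starts below a supersolution stays below it.

**Lemma B.1 (Spreading).** *Let $F\in\{G,H\}$. Suppose $\mathbf z(t)\in[0,1]^N$ satisfies $\dot z_i\ge f_i(\mathbf z)/M-\Delta z_i$ on $[t_0,\infty)$. Then, for $t\ge t_0$,*
$$\min_iz_i(t+d)\ge e^{-Cd}\max_jz_j(t).$$

*Proof.* We have $z_j(t+\tau)\ge e^{-\Delta\tau}z_j(t)$. By (2) and variation of constants,
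$$z_i(t+1)\ge e^{-\Delta}M^{-1}f_i(\mathbf e_j)z_j(t).$$
A shortest path has at most $d$ edges, and the product of its factors $f_i(\mathbf e_j)$ is at least $e^{-d}$. Follow the path, then wait at its endpoint until time $t+d$. This gives the claim with $C=\Delta+\ln M+1$. ∎

The lemma applies to $\mathbf x$ and $\mathbf y$ from time $1$ onward. In particular, at an equilibrium each virus is either absent or present at every node.

**Proof of Proposition IV.1.** Add a constant $\zeta>0$ to every $g_i$ and $h_i$. The compact convex set $D$ remains positively invariant, so by Brouwer's theorem it contains an equilibrium $(\mathbf x^\zeta,\mathbf y^\zeta)$. If $x_i^\zeta=0$, then $\sigma_i^\zeta=0$, so $y_i^\zeta=1$ and $\dot y_i<0$, which is impossible. Thus $\mathbf x^\zeta\gg\mathbf 0$, and likewise $\mathbf y^\zeta\gg\mathbf 0$.

A subsequential limit as $\zeta\to0$ is an equilibrium $(\bar{\mathbf x},\bar{\mathbf y})$ of (1). Suppose $\bar{\mathbf x}=\mathbf 0$. Divide the inequality $\boldsymbol\sigma^\zeta G(\mathbf x^\zeta)\le R(\mathbf x^\zeta)$ by $\max_ix_i^\zeta$ and pass to a further subsequence. We obtain a non-zero $\mathbf z\ge\mathbf 0$ with
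$$\big(\operatorname{diag}(\bar{\boldsymbol\sigma})\mathbf J_G(\mathbf 0)-\mathbf J_R(\mathbf 0)\big)\mathbf z\le\mathbf 0.$$
Multiplying by the left Perron vector shows that this matrix has $\lambda\le0$. The same argument applies to Virus 2. ∎

**Lemma B.2 (Integrated dissipativity).** *Let $(F,Q)$ be $c'$-dissipative with $c'\ge0$, and let $K=F/Q$. Let $\mathbf b\in(0,1]^N$, $\mathbf 0\le\mathbf a\le\mathbf b$ and $\boldsymbol\vartheta\gg\mathbf 0$. Suppose that either*

1. *$\mathbf a\gg\mathbf 0$, and $K_i(\mathbf a)\le\vartheta_i$ whenever $a_i<b_i$; or*
2. *$\mathbf a=\mathbf 0$ and $\lambda(\operatorname{diag}(1/\boldsymbol\vartheta)\mathbf J_F(\mathbf 0)-\mathbf J_Q(\mathbf 0))\le0$.*

*Then*
$$\langle(\mathbf b-\mathbf a)^2,K(\mathbf b)-\boldsymbol\vartheta\rangle\le-\tfrac{c'}2\langle(\mathbf b-\mathbf a)^3,\min\{K(\mathbf b),1\}\rangle.$$

*Proof.* In case 1, let $\mathbf z_\tau=\mathbf a+\tau(\mathbf b-\mathbf a)$ for $\tau\in[0,1]$. Concavity gives $F(\mathbf z_\tau)\ge\tau F(\mathbf b)$, and monotonicity gives $Q(\mathbf z_\tau)\le Q(\mathbf b)$. Hence $\min\{K(\mathbf z_\tau),1\}\ge\tau\min\{K(\mathbf b),1\}$. Apply (3) at $\mathbf z_\tau$ in the direction $\mathbf b-\mathbf a$, and integrate over $\tau$.

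In case 2, let $\mathbf z$ be the right Perron vector. By (2) and convexity of $q_i$, for small $\tau>0$,
$$f_i(\tau\mathbf z)\le\tau[\mathbf J_F(\mathbf 0)\mathbf z]_i\le\vartheta_iq_i'(0)\tau z_i\le\vartheta_iq_i(\tau z_i).$$
Apply case 1 with $\mathbf a=\tau\mathbf z$ and let $\tau\to0$. ∎

**Proof of Proposition IV.2.** Write $K^x=G/R$ and $K^y=H/S$.

*Step 1: bounds.* The functions $X_i$ are Lipschitz and satisfy $0<X_i\le1-\sigma_0$. Let $\tilde\sigma_i=1-X_i-v_i$, so that $\tilde\sigma_i(0)\ge\sigma_0/2\ge1/M$. As long as $\mathbf v,\tilde{\boldsymbol\sigma}\ge\mathbf 0$, we have $\dot v_i\ge-\Delta v_i$ and, almost everywhere,
$$\dot{\tilde\sigma}_i\ge-\dot v_i\ge v_i-\Delta\tilde\sigma_i\ge\sigma_0-2\Delta\tilde\sigma_i.$$
Thus $\mathbf v\gg\mathbf 0$ and $\tilde\sigma_i\ge\sigma_0/(2\Delta)=1/M$ for all time. Together with $\bar\sigma_i\ge\sigma_0$, this gives the bounds on $\bar{\boldsymbol\theta},\boldsymbol\theta,\boldsymbol\theta^-$. It also shows that Lemma B.1 applies to $\mathbf v$.

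The field with components $(1-X_i-z_i)^+h_i(\mathbf z)-s_i(z_i)$ has $\mathbf v$ as a solution and $\mathbf y$ as a supersolution. Hence $\mathbf v\le\mathbf y$.

*Step 2: proof of (6).* Fix $t>0$ at which $\mathbf X$ is differentiable, and $i$ with $p_i(t)>0$. We claim that
$$\dot X_i\le g_i(\mathbf X)/\theta_i^--r_i(X_i). \tag{11}$$
For every $\tau\ge t$,
$$\dot x_i(\tau)\le\big(1-x_i(\tau)-Y_i(t)\big)g_i(\mathbf X(t))-r_i(x_i(\tau)). \tag{12}$$
If $x_i(t)=X_i(t)$, the non-negative function $X_i-x_i$ has a minimum at $t$. Then $\dot X_i=\dot x_i$, and (11) follows from (12).

Otherwise, for large $n$, let $\tau_n$ be the first time after $t$ at which $x_i$ reaches $X_i(t)-1/n$. Then $\dot x_i(\tau_n)\ge0$. Letting $n\to\infty$ in (12) shows that the right side of (11) is non-negative. Since $\dot X_i\le0$, (11) holds again.

Put $\omega_i=M|\dot X_i|/X_i$. By (11) and (2), wherever $p_i>0$,
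$$K^x_i(\mathbf X)\ge\theta_i^--\omega_i,\qquad \min\{K_i^x(\mathbf X),1\}\ge1-\omega_i.$$
The equilibrium is uninvadable, so Lemma B.2 applies with $(\mathbf a,\mathbf b,\boldsymbol\vartheta)=(\bar{\mathbf x},\mathbf X,\bar{\boldsymbol\theta})$. Using $c_1\le1$ and $\mathbf p\le\mathbf X\le\mathbf 1$, we obtain
$$\langle\mathbf p^2,\boldsymbol\theta^--\bar{\boldsymbol\theta}\rangle+\tfrac{c_1}2\|\mathbf p\|^3\le2\langle\mathbf p^2,\boldsymbol\omega\rangle\le2M\langle\mathbf p,|\dot{\mathbf p}|\rangle=-\dot P.$$

*Step 3: proof of (7).* The functions $V$ and $W$ are locally Lipschitz in time. Their integrands are non-increasing in time, because $\mathbf X$ is non-increasing and $\mathbf Y$ is non-decreasing. Also $\psi_i(v_i)\dot v_i=K^y_i(\mathbf v)-\theta_i$. Therefore
$$\dot V\le\langle\mathbf m^2,\boldsymbol\theta-K^y(\mathbf v)\rangle,\qquad \dot W\le\langle\mathbf w^2,K^y(\mathbf v)-\boldsymbol\theta\rangle. \tag{13}$$
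Apply Lemma B.2 with $\mathbf a=\mathbf v$, $\mathbf b=\max\{\mathbf v,\bar{\mathbf y}\}$ and $\boldsymbol\vartheta=K^y(\mathbf v)$. Where $m_i>0$ we have $b_i=\bar y_i>0$, so $K_i^y(\mathbf b)\ge K_i^y(\bar{\mathbf y})=\bar\theta_i\ge1$. Hence
$$\langle\mathbf m^2,\bar{\boldsymbol\theta}-K^y(\mathbf v)\rangle\le-\tfrac{c_2}2\|\mathbf m\|^3.$$
With (13), this gives (7).

*Step 4: proof of (8).* By (13), it suffices to verify the hypothesis of Lemma B.2 for $(\mathbf a,\mathbf b,\boldsymbol\vartheta)=(\mathbf Y,\mathbf v,\boldsymbol\theta^-)$.

Suppose first that $\mathbf Y(0)\gg\mathbf 0$, and let $w_i(t)>0$. For large $n$, let $\tau_n$ be the first time after $t$ at which $v_i$ falls to $Y_i(t)+1/n$. Then
$$0\ge\dot v_i(\tau_n)\ge\big(1-X_i(t)-v_i(\tau_n)\big)h_i(\mathbf Y(t))-s_i(v_i(\tau_n)).$$
In the limit, $K_i^y(\mathbf Y)\le\theta_i^-$. This is case 1 of the lemma.

Otherwise $\liminf_{t\to\infty}v_i=0$ for some $i$. Lemma B.1 then gives $\liminf_{t\to\infty}\max_jv_j=0$, so $\mathbf Y\equiv\mathbf 0$. Suppose that for some $t$,
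$$\lambda\big(\operatorname{diag}(\mathbf 1-\mathbf X(t))\mathbf J_H(\mathbf 0)-\mathbf J_S(\mathbf 0)\big)>0.$$
Since $\mathbf X$ is non-increasing, a small multiple $\mathbf z\le\mathbf v(t)$ of the Perron vector is a constant subsolution of the $\mathbf v$-equation on $[t,\infty)$. Then $\mathbf v\ge\mathbf z\gg\mathbf 0$ at all later times, a contradiction. So case 2 of the lemma holds at every $t$.

*Step 5: proof of (9).* Adding (6), (7) and $\Gamma+1$ times (8) bounds $\dot{\mathcal E}$ by the $\boldsymbol\pi$-average of
$$-\tfrac{c_1}2p^3-\tfrac{c_2}2m^3-(p^2-m^2)(\theta-\bar\theta)+(p^2-\Gamma w^2)(\theta-\theta^-)-w^2(\theta-\theta^-), \tag{14}$$
where the node index is omitted.

We have $\theta-\bar\theta=\theta\bar\theta\,(p+v-\bar y)$. This equals $\theta\bar\theta(p-m)$ if $m>0$, and it is at least $p$ if $m=0$. In both cases $(p^2-m^2)(\theta-\bar\theta)\ge|p-m|^3$. The first three terms of (14) therefore sum to at most
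$$-\tfrac c2\big(\min\{p,m\}^3+|p-m|^3\big)\le-\tfrac c8\max\{p,m\}^3.$$

Next, $\theta-\theta^-=\theta\theta^-w$ lies in $[w,M^2w]$. The fourth term is positive only if $w<p/\sqrt\Gamma$, so it is at most $M^2p^3/\sqrt\Gamma=cp^3/16$. The last term is at most $-w^3$. Thus (14) is at most
$$-\tfrac c{16}\big(\max\{p,m\}^3+w^3\big)\le-\tfrac c{64}\big(\max\{p,m\}+w\big)^3.$$
Since $\bar y-Y\le m+w$, inequality (9) follows. ∎

## Appendix C. Proofs of the main results

We first prove Theorem V.2 with the error measured from an arbitrary uninvadable equilibrium. Uniqueness then follows.

**Lemma C.1.** *On an interval, let $\phi\ge0$ be continuous and non-increasing, and let $\Phi$ be absolutely continuous. Suppose $0\le\Phi\le A\phi^2$ and $\dot\Phi\le-B\phi^3$ almost everywhere, where $A,B>0$. Then the times at which $u/2<\phi\le u$ form an interval of length at most $8A/(Bu)$.*

*Proof.* On that interval, $\Phi$ stays in $[0,Au^2]$ and decreases at rate at least $Bu^3/8$. ∎

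**Proof of Theorem V.2.** Let $\Lambda=d+\ln\frac1{c\eta\varepsilon}\ge1$.

*Step 1: initialization.* By (2) and Lemma B.1, all $x_i,y_i\ge\eta e^{-Cd}$ at time $1+d$. Restart the clock there and take
$$\mathbf v(0)=v_0\mathbf 1,\qquad v_0=\tfrac12\sigma_0c\,\varepsilon\,\eta\,e^{-Cd}.$$
Then $\ln(1/v_0)\le C\Lambda$. By (5) and (8),
$$(\Gamma+1)W(t)\le C\varepsilon^2\quad\text{for all }t\ge0. \tag{15}$$

*Step 2: total suppression.* Let $b=\max\{\|\bar{\mathbf y}\|,\varepsilon\}$. We show that
$$V(t)\le C\Lambda b^2\quad\text{for all }t\ge0. \tag{16}$$
We have
$$\boldsymbol\theta^--\bar{\boldsymbol\theta}=\boldsymbol\theta^-\bar{\boldsymbol\theta}\,(\mathbf p+\mathbf Y-\bar{\mathbf y})\ge\mathbf p-M^2\bar{\mathbf y}.$$
So (6) and Hölder's inequality give $\dot P\le-\|\mathbf p\|^3+M^2b\|\mathbf p\|^2$.

Let $t_1$ be the first time at which $\|\mathbf p\|\le2M^2b$. Before $t_1$ we have $\dot P\le-\frac12\|\mathbf p\|^3$, so $t_1$ is finite. Apply Lemma C.1 with $\Phi=P$ and $\phi=\|\mathbf p\|$. Each dyadic range of $\|\mathbf p\|$ contributes at most $16M$ to $\int_0^{t_1}\|\mathbf p\|\,dt$. There are at most $1+\log_2(1/\varepsilon)$ such ranges, so this integral is at most $C\Lambda$.

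Where $m_i>0$ we have $\theta_i-\bar\theta_i\le M^2p_i$, and always $\mathbf m\le\bar{\mathbf y}$. Thus (7) gives $\dot V\le M^2b^2\|\mathbf p\|$. Also $V(0)\le C\Lambda b^2$ by (5). This proves (16) on $[0,t_1]$. Together with (15) and $P(t_1)\le Cb^2$, it gives $\mathcal E(t_1)\le C\Lambda b^2$. For later times, $V(t)\le\mathcal E(t)\le\mathcal E(t_1)$.

*Step 3: the energy is controlled by $\rho$.* We show that
$$\mathcal E(t)\le C\Lambda\rho(t)^2\quad\text{whenever }\rho(t)\ge\varepsilon. \tag{17}$$
By (5) and (15), only $V$ needs to be bounded.

If $\max_jv_j(t)\le\varepsilon$, then $\bar{\mathbf y}\le\mathbf m+\varepsilon\mathbf 1$. So $b\le2\rho$, and (16) applies.

Otherwise we claim that $\min_iv_i(t)\ge e^{-C\Lambda}$. For $t\le d$ this follows from $v_i(t)\ge e^{-\Delta d}v_0$. For $t>d$, (2) shows that $\max_jv_j$ grows at exponential rate at most $\Delta$. Hence $\max_jv_j(t-d)\ge e^{-\Delta d}\varepsilon$, and Lemma B.1 gives the claim. Now (5) yields $V\le C\Lambda\|\mathbf m\|^2\le C\Lambda\rho^2$.

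*Step 4: conclusion.* By (9), (17) and Lemma C.1, for each $k\ge1$ the time spent with $2^{k-1}\varepsilon<\rho\le2^k\varepsilon$ is at most $C\Lambda/(c\,2^k\varepsilon)$. Summing over $k$ gives $\rho(t)\le\varepsilon$ for all $t\ge C\Lambda/(c\varepsilon)$.

Repeat the argument with the viruses exchanged. Then $\operatorname{err}(t)\le4\varepsilon$ at all such times. Replacing $\varepsilon$ by $\varepsilon/4$ and adding the initial delay $1+d\le2\Lambda$ proves (10). ∎

**Proof of Theorem V.1.** An uninvadable equilibrium exists by Proposition IV.1. By the preceding proof, each one attracts every trajectory with $\eta>0$. So there is exactly one. Every coexistence equilibrium is uninvadable and must coincide with it.

By the single-virus dichotomy, an uninvadable equilibrium with $\bar{\mathbf y}=\mathbf 0$ has $\bar{\mathbf x}=\mathbf x^*$. Moreover, $(\mathbf x^*,\mathbf 0)$ is uninvadable exactly when $\lambda_2\le0$. Hence $\bar{\mathbf y}=\mathbf 0$ if and only if $\lambda_2\le0$. In the same way, $\bar{\mathbf x}=\mathbf 0$ if and only if $\lambda_1\le0$, and then $\bar{\mathbf y}=\mathbf y^*$. The three cases follow. ∎

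**Proof of Theorem V.3.** Take $c_0=2^{-22}$, and put
$$\gamma=4c,\qquad \xi=4\varepsilon,\qquad \beta=\frac{1+\gamma\xi}{1-2\xi}\in[1+2\xi,1+3\xi].$$
Split the four-cycle into two adjacent pairs, $A$ and $B$. Give the edge within each pair weight $\beta-\omega$, and the other two edges weight $\omega$. With this weight matrix $\mathbf A$, let
$$G(\mathbf x)=\mathbf A\mathbf x,\qquad r_i(u)=u+\gamma u^2,\qquad H(\mathbf y)=2\mathbf A\mathbf y,\qquad s_i(u)=2(u+\gamma u^2).$$
By Corollary III.3(c), (A6) holds with constant $c$ and uniform $\boldsymbol\pi$. We may take $\Delta=3$. The coexistence equilibrium is $(\xi\mathbf 1,\xi\mathbf 1)$.

We use states that are constant on each pair. For these, $\operatorname{err}\le\varepsilon$ forces every coordinate into $[\xi/2,2\xi]$. Let $\ell=\ln\frac1{\eta\varepsilon}$.

*Case $d\le8\ell$.* Take $\omega=\beta/2$, so that the weighted diameter is less than $4$. Start from $\mathbf x=\frac12\mathbf 1$ and $\mathbf y=\eta\mathbf 1$. All nodes then keep common levels $x,y$, and
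$$\frac{\mathrm d}{\mathrm dt}\ln\frac y{x^2}=2\gamma(x-y)\le2\gamma x,\qquad \frac{\mathrm d}{\mathrm dt}\ln x\le3\xi-x.$$
Hence $Z=\ln y-(2-2\gamma)\ln x$ satisfies $\dot Z\le6\gamma\xi=96c\varepsilon$.

Initially $Z\le\ln(4\eta)$. When $\operatorname{err}\le\varepsilon$, we have $Z\ge\ln(\xi/2)-\frac32\ln(2\xi)$. The required increase of $Z$ is therefore at least
$$\ln\frac1\eta+\frac12\ln\frac1\varepsilon-\frac{11}2\ln2\ge\frac\ell4.$$
So $T(\varepsilon)\ge\ell/(384c\varepsilon)\ge(d+\ell)/(4000c\varepsilon)$.

*Case $d>8\ell$.* Take $\omega=e^{2-d}<\xi^2$. Then $\beta-\omega\ge1$, and the weighted diameter equals $d$. Start from $x_A=y_A=\frac12$, $x_B=\xi$ and $y_B=0$.

Until $y_B$ first reaches $\xi/2$, the level $x_B$ stays in $[\xi/2,4\xi]$. Indeed, at the lower endpoint $\dot x_B/x_B\ge\beta\xi-\omega>0$, and at the upper endpoint $\dot x_B\le-4\xi^2+\omega<0$. During this period the ratio $U=y_B/x_B^2$ satisfies
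$$\dot U\le\frac{2\omega y_A}{x_B^2}+2\gamma x_BU\le\frac{8\omega}{\xi^2}+8\gamma\xi U,\qquad U(0)=0.$$
Therefore
$$y_B\le16\xi^2U\le\frac{16\omega}{\gamma\xi}e^{8\gamma\xi t}.$$
For $y_B$ to reach $\xi/2$, we need
$$128\,c\varepsilon t\ge\ln\frac{\gamma\xi^2}{32\omega}\ge d-2-3\ln\frac1\varepsilon\ge\frac d2.$$
So $T(\varepsilon)\ge d/(256c\varepsilon)\ge(d+\ell)/(4000c\varepsilon)$. ∎

**Proof of Theorem V.4.** Since $x_iy_i\le\frac14$, we have $L\ge1$. Let $\mathbf y^0$ be the initial state of Virus 2. Restart the clock at time $1$, when $\mathbf y\ge e^{-\Delta}\mathbf y^0$, and take $\mathbf v(0)=\frac12\sigma_0c\,e^{-\Delta}\mathbf y^0$.

By (5), $P(0)\le M$, $V(0)\le CL$ and $(\Gamma+1)W(0)\le C$. Since $\rho$ is non-increasing, (9) gives
$$t\rho(t)^3\le\int_0^\infty\rho^3\,d\tau\le\frac{64\,\mathcal E(0)}c\le\frac{CL}c.$$
The same bounds hold for the function $\tilde\rho$ obtained by exchanging the viruses, and $\operatorname{err}\le2\rho+2\tilde\rho$. During the omitted unit of time, $\operatorname{err}\le2$. Both assertions follow. ∎
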